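# Differentially Private Bilevel Optimization without Lower-Level Smoothness: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-level private convex optimization, smoothness affects the running time but not the optimal error. We ask whether the same holds in bilevel optimization, and show that it does not. With no bound on smoothness in the lower-level variable, the minimax excess empirical risk of $(\varepsilon,\delta)$-differentially private convex bilevel optimization is
$$\tilde\Theta\Big(\min\Big\{1,\ \Big(\frac{\sqrt d}{\varepsilon n}\Big)^{1/2},\ \frac{d}{\varepsilon n}\Big\}\Big),$$
where $d$ is the upper-level dimension. This is the better of the pure-DP rate and the *square root* of the single-level rate. For $d\ge n$, the minimax population risk is also the square root of its single-level counterpart, up to logarithms. The lower bound corrects an approximate-DP guarantee of Lowy and Liu. The upper bounds are information-theoretic and rest on a new theorem about bagging: every bounded vector-valued function of a data set acquires small, dimension-free, *worst-case* sensitivity when averaged over suitable unbiased weights.

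## 1 Introduction

A bilevel problem evaluates a decision $x$ through the solution of a second optimization problem, as when a hyperparameter is judged by the model it produces. Given losses $f,g$, a domain $\mathcal X\subset\mathbb R^d$ and a distribution $Q$ over records, define
$$\Phi_Q(x):=\mathbb E_{z\sim Q}f(x,y_Q^*(x),z),\qquad y_Q^*(x):=\operatorname*{argmin}_{y\in\mathbb R^{d_y}}\mathbb E_{z\sim Q}\,g(x,y,z).$$
In *bilevel empirical risk minimization* (ERM), $Q$ is the empirical distribution of $Z\in\mathcal Z^n$, and we write $\widehat\Phi_Z$. In *bilevel stochastic optimization* (SO), we observe $Z\sim P^n$ and minimize $\Phi:=\Phi_P$.

Kornowski [12] gave the first bilevel algorithms with central differential privacy (DP), for finding stationary points. Lowy and Liu [14] took up the convex case. They proved that the exponential mechanism has excess empirical risk $O(d/\varepsilon n)$ under pure DP. Under approximate DP they stated the rate $\tilde O(\sqrt d/\varepsilon n)$, which is optimal for single-level ERM [5].

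Unusually for bilevel optimization, neither bound involves the smoothness of $f$ or $g$ in $y$. In particular, neither involves the lower-level condition number. However, the proof of the second bound omits a chain-rule term (Remark 3.6), and the known estimate for that term depends on exactly these parameters [14, Lemma 4.1]. This raises the following question.

> **Question 1.** How much does approximate DP gain over pure DP in convex bilevel optimization, if the lower-level problem may be arbitrarily ill-conditioned?

**Contribution 1.** We answer Question 1 for ERM up to a factor $(\log(1/\delta)\log(en))^{1/4}$ in Section 3. With the remaining parameters constant, the number of records needed for excess risk $\alpha$ is
$$\tilde\Theta\Big(\frac1\varepsilon\min\Big\{\frac d\alpha,\ \frac{\sqrt d}{\alpha^2}\Big\}\Big).$$
Approximate DP thus saves a factor $\sqrt d$ at constant accuracy, and *saves nothing* once $\alpha\le1/\sqrt d$. Section 4 proves the population bound $\tilde O\big((\sqrt d/\varepsilon n)^{1/2}+n^{-1/4}\big)$ and matches it for $d\ge n$. No upper bound depends on $d_y$.

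**Worst-case stability.** The obstacle to an upper bound is that a single record can change $\nabla\widehat\Phi_Z$ by a constant. Bagging stabilizes any bounded Hilbert-valued algorithm, but its $O(n^{-1/2})$ guarantee concerns the deletion of a *random* record [18, 3]. Privacy must protect every record.

> **Question 2.** Can unbiased reweighting give worst-case sensitivity as small as the average-case sensitivity of bagging?

**Contribution 2.** It can, up to a factor $\sqrt{\log n}$, if the law of the weights may depend on the algorithm and the data (Theorem 3.2). Among general tools for privatizing vector-valued functions, sample-and-aggregate [17] evaluates the function only on small subsamples. The evaluator of Afzali, Ashtiani and Smith [1] deletes about $d^{2.5}/\varepsilon$ records and returns a point in the convex hull of the resulting values. Our guarantee is of a different kind and has no dependence on $d$.

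### 1.1 Technical overview

**Techniques for the upper bounds.** At a fixed $x$, the value $\widehat\Phi_Z(x)$ moves by $O(m/n)$ under uncorrelated mean-one weights of total variance $m^2$. By convexity, the expected subgradient of the reweighted objective is then an $O(m/n)$-subgradient of $\widehat\Phi_Z$. Uniform subsampling gives this vector sensitivity $O(n/m^2)$, which leads only to the rate $(\sqrt d/\varepsilon n)^{1/3}$. We need sensitivity $\tilde O(1/m)$.

As in Ball's work on Lipschitz extension [2], duality replaces the worst case by an average along a reversible Markov chain on data sets. We run the chain for time about $m^2$, keep the records that are present throughout, and give them inverse-probability weights. The Kipnis–Varadhan inequality [11] then yields stability. The use of one reweighting that is unbiased from every point of the path was suggested by the forward–backward martingale decomposition [15].

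Weights built this way can have exponentially large variance. We therefore give each record an independent random clock speed. This makes its survival probability decay harmonically rather than exponentially, at the cost of one logarithm.

**Techniques for the lower bounds.** We use a linear $f$ and a quadratic $g$ in which each record ties two parts of $y$ together with a stiff spring. The springs are short, so gradients stay bounded, but their stiffness amplifies each record's effect on the hypergradient. Fingerprinting [7, 8] then applies block by block.

## 2 Preliminaries

**Notation and assumptions.** The set $\mathcal X$ is compact and convex, with diameter at most $D_x$. Norms are Euclidean, $a\wedge b=\min(a,b)$, and $\lesssim$ hides absolute constants. Losses are measurable and $P$-integrable in $z$. Below, $Q$ ranges over the empirical distributions of finite data sets, and also over $P$ in the case of SO.

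**Assumption 2.1.**

1. $f$ is $L_{f,x}$-Lipschitz in $x$ and $L_{f,y}$-Lipschitz in $y$.
2. $g(x,\cdot,z)$ is differentiable and $\mu_g$-strongly convex.
3. A compact set $\mathcal Y$ contains every $y_Q^*(x)$, and $\|\nabla_yg\|\le L_{g,y}$ on $\mathcal X\times\mathcal Y\times\mathcal Z$.
4. $\nabla_yg$ is $\beta_{g,xy}$-Lipschitz in $x$.
5. $\widehat\Phi_Z$ is convex for every finite data set $Z$.

These are the hypotheses of [14, Theorem 3.3], imposed for all sample sizes and without the mixed smoothness of $f$. Subtracting $f(x_0,y_0,z)$ from $f$ changes no excess risk, so we assume that $f$ vanishes at a fixed $(x_0,y_0)\in\mathcal X\times\mathcal Y$. Put
$$\bar L:=L_{f,x}+\frac{L_{f,y}\beta_{g,xy}}{\mu_g},\qquad R:=\bar LD_x,\qquad \Psi:=L_{f,x}D_x+\frac{L_{f,y}L_{g,y}}{\mu_g}.$$

**Lemma 2.2.** *(a) $\Phi_Q$ is $\bar L$-Lipschitz, and every point of $\mathcal X$ has excess risk at most $R\wedge2\Psi$.*

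*(b) For each $Q$ and $x$ there is $h=h_{Q,x}:\mathcal Z\to\mathbb R^{1+d_y}$ with $\|h\|\le6\Psi$ and $\mathbb E_Qh=0$, such that*
$$|\Phi_{Q'}(x)-\Phi_Q(x)|\le\|\mathbb E_{Q'}h\|\quad\text{for every }Q'.$$

We write $\partial\widehat\Phi_Z(x)$ for the least-norm subgradient relative to $\mathcal X$. Its norm is at most $\bar L$.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(Z)\in S)\le e^\varepsilon\mathbb P(\mathcal A(Z')\in S)+\delta$ for all events $S$ and all $Z,Z'$ differing in one record. Throughout, $0<\varepsilon\le1$. In the upper bounds, $0<\delta\le1/e$ and
$$\zeta:=\frac{\sqrt{d\log(1/\delta)\log(en)}}{\varepsilon n}.$$

## 3 Private convex bilevel ERM

**Theorem 3.1 (Square-root law, informal).** *Under Assumption 2.1 with constant parameters and $0<\delta\le 1/(40n)$, the minimax $(\varepsilon,\delta)$-DP excess empirical risk is $\tilde\Theta\big(1\wedge(\sqrt d/\varepsilon n)^{1/2}\wedge d/\varepsilon n\big)$.*

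The precise statements are Theorems 3.4 and 3.5. Proofs are in Appendix B.

### 3.1 Stable reweighting

**Theorem 3.2 (Stable reweighting).** *Let $U$ be a finite set, let $m\ge1$, and let $v$ be a Borel map from $[0,\infty)^U$ to the unit ball of a Euclidean space. For each $A\subseteq U$ there is a random vector $W^A\in[0,m+1]^U$, vanishing outside $A$, such that:*

1. *the weights $W_z^A$, $z\in A$, have mean one and are uncorrelated;*
2. *$\sum_{z}\operatorname{Var}(W_z^A)\le m^2$;*
3. *for every $A$ and every $z\in A$,*
$$\big\|\mathbb Ev(W^A)-\mathbb Ev(W^{A\setminus\{z\}})\big\|\le\frac{20\sqrt{\log(em)}}m.$$

For comparison, keeping each of $n$ records with probability $1/2$ and weight $2$ has total variance $n$, and its worst-case sensitivity can be $1/2$. With the same variance, Theorem 3.2 gives $O(\sqrt{\log(en)/n})$.

The order $1/m$ cannot be improved. For $v(w)=\mathbf 1\{\sum_zw_z\ge2m\}$, Chebyshev's inequality forces $\mathbb Ev(W^A)$ to rise from $0$ to at least $3/4$ within $\lceil4m\rceil$ insertions.

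### 3.2 Conceptual algorithm and excess risk upper bound

Applying Theorem 3.2 to a subgradient gives the following oracle.

**Lemma 3.3 (Low-sensitivity approximate hypergradients).** *Grant Assumption 2.1 and let $m\ge1$. There is a measurable $V:\mathcal X\times\mathcal Z^n\to\mathbb R^d$ with $\|V\|\le\bar L$ such that each $V(x,\cdot)$ has $\ell_2$-sensitivity at most $\Delta:=40\bar L\sqrt{\log(em)}/m$, and for all $x,u\in\mathcal X$ and all $Z$,*
$$\widehat\Phi_Z(u)\ge\widehat\Phi_Z(x)+\langle V(x,Z),u-x\rangle-37\Psi m/n.$$

**Algorithm 1.** The inputs are $Z$, a center $c\in\mathcal X$, and parameters $m,\lambda,T$. Start at $x_1=c$ and iterate
$$x_{t+1}=\Pi_{\mathcal X}\Big[x_t-\frac2{\lambda(t+1)}\big(V(x_t,Z)+\lambda(x_t-c)+\xi_t\big)\Big],$$
with independent $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma^2=5T\Delta^2\log(1/\delta)/\varepsilon^2$. Return $\hat x=\frac2{T(T+1)}\sum_{t\le T}t\,x_t$.

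**Theorem 3.4.** *Grant Assumption 2.1. There is an $(\varepsilon,\delta)$-DP algorithm such that, for every $Z\in\mathcal Z^n$,*
$$\mathbb E\widehat\Phi_Z(\hat x)-\min\widehat\Phi_Z\lesssim R\wedge\sqrt{R\Psi\zeta}\wedge\frac{\Psi d}{\varepsilon n}.$$

The middle term is new and is attained by Algorithm 1. The last term is [14, Theorem 3.2].

### 3.3 Excess risk lower bound

**Theorem 3.5.** *Let $0\le\delta\le1/(40n)$ and $L_{f,x}=0$. Fix any positive values of the other parameters with $\beta_{g,xy}D_x\le L_{g,y}$, that is, with $R\le\Psi$. There is an instance satisfying Assumption 2.1, with linear $f$ and quadratic $g$, on which every $(\varepsilon,\delta)$-DP algorithm has, for some $Z\in\mathcal Z^n$,*
$$\mathbb E\widehat\Phi_Z(\hat x)-\min\widehat\Phi_Z\gtrsim R\wedge\sqrt{R\Psi\,\frac{\sqrt d}{\varepsilon n}}\wedge\frac{\Psi d}{\varepsilon n}.$$

**Remark 3.6 (The approximate-DP bound of [14]).** Our instance meets the hypotheses of [14, Theorem 3.3], which asserts excess risk $O(R\sqrt{d\log(1/\delta)}/\varepsilon n)$ for it. Take $R=\Psi=\varepsilon=1$, $n=\lceil d^{3/2}\rceil$ and $\delta=n^{-2}$. The asserted bound is $O(\sqrt{\log d}/d)$, while Theorem 3.5 gives $\Omega(1/\sqrt d)$. So that theorem does not hold as stated.

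The gap is in [14, Lemma B.6], where $f(x,y_Z^*(x),z)$ is differentiated only through its first argument. If *all* the smoothness parameters in [14, Assumption 2.2] are bounded, then [14, Lemma 4.1] and noisy gradient descent do give the single-level rate.

**Remark 3.7 (Pure DP).** Lowy and Liu conjectured that the term $(L_{f,y}L_{g,y}/\mu_g)\,d/\varepsilon n$ is necessary, and observed that this holds when $\operatorname{diam}\mathcal Y\approx L_{g,y}/\mu_g$ [14, Remark 3.4]. Theorem 3.5 proves necessity whenever $\varepsilon n\ge d^{3/2}\Psi/R$. Our instance has $L_{f,y}\operatorname{diam}\mathcal Y\le R$, which can be arbitrarily small compared with $\Psi$.

## 4 Private convex bilevel stochastic optimization

An approximate empirical minimizer may overfit. We show that the *mean* of a symmetric estimator generalizes, and we control its variance by the localization scheme of Feldman, Koren and Talwar [9]. The analysis uses minibatch surrogates, as Hu, Zhang, Chen and He [10] do for conditional stochastic optimization. Proofs are in Appendix C.

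**Theorem 4.1.** *Grant Assumption 2.1. There is an $(\varepsilon,\delta)$-DP algorithm with*
$$\mathbb E\Phi(\hat x)-\min\Phi\lesssim R\wedge\sqrt{R\Psi\,(\zeta+n^{-1/2})}.$$

**Theorem 4.2.** *In the setting of Theorem 3.5, the same lower bound holds for the worst-case excess population risk. Moreover, with $k=d\wedge n$, there is an instance on which every algorithm, private or not, has for some $P$*
$$\mathbb E\Phi(\hat x)-\min\Phi\gtrsim\frac{(R\sqrt k)\wedge(\sqrt{R\Psi}\,k^{1/4})}{\sqrt n}.$$

For $d\ge n$, the two theorems match up to the logarithms in $\zeta$.

**Remark 4.3.** The population bound in [14] contains a term $n^{-1/4}$ with a coefficient that depends on the condition number, and its authors conjectured that $n^{-1/2}$ is attainable. Uniformly over dimensions and condition numbers, $n^{-1/4}$ is the correct rate. We make no claim about bounded condition numbers.

## 5 Conclusion and discussion

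Without lower-level smoothness, private convex bilevel ERM is polynomially harder than single-level ERM, and we have determined by how much. Three questions remain.

1. Can the square-root rate be attained in polynomial time?
2. What is the statistical term for $d<n$? With constant parameters, our bounds place it between $d^{1/4}/\sqrt n$ and $n^{-1/4}$.
3. Is the logarithm in Theorem 3.2 necessary?

# Appendix

## A Proof of Lemma 2.2

Strong convexity gives, for every $y$,
$$\mu_g\|y_{Q'}^*(x)-y\|\le\|\mathbb E_{Q'}\nabla_yg(x,y,z)\|.\tag{1}$$
Taking $Q'=Q$ and $y=y_Q^*(x')$ shows that $y_Q^*$ is $(\beta_{g,xy}/\mu_g)$-Lipschitz. Strong convexity also gives $\operatorname{diam}\mathcal Y\le2L_{g,y}/\mu_g$. Hence $f(\cdot,\cdot,z)$ varies by at most $2\Psi$ on $\mathcal X\times\mathcal Y$, and $|f|\le2\Psi$ there. This proves (a).

For (b), let $y=y_Q^*(x)$ and
$$h(z)=\sqrt2\,\Big(f(x,y,z)-\Phi_Q(x),\ \frac{L_{f,y}}{\mu_g}\nabla_yg(x,y,z)\Big).$$
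Then $\mathbb E_Qh=0$ and $\|h\|^2\le2(16+1)\Psi^2\le36\Psi^2$. By (1),
$$|\Phi_{Q'}(x)-\Phi_Q(x)|\le|\mathbb E_{Q'}f(x,y,z)-\Phi_Q(x)|+L_{f,y}\|y^*_{Q'}(x)-y\|\le\|\mathbb E_{Q'}h\|.\qquad\square$$

## B Proofs for Section 3

### B.1 Stable reweighting

**Proof of Theorem 3.2.** Assume $U\neq\emptyset$ and let $\gamma=20\sqrt{\log(em)}/m$. An *edge labeled $z$* is a pair $e=\{A,A\setminus\{z\}\}$ with $z\in A$. A *scheme* is a family of laws for $W^A\in[0,m+1]^U$ that vanish outside $A$ and satisfy property 1. The deterministic weights $\mathbf 1_A$ form a scheme. For a given scheme, let $\Sigma_A$ and $\Delta_e$ denote the left sides of properties 2 and 3.

**Step 1: Duality.** Mixtures of schemes are schemes. Under mixing, $\Sigma_A$ is affine and $\Delta_e$ is convex. So the vectors that dominate $((\Sigma_A/m^2)_A,(\Delta_e/\gamma)_e)$ coordinatewise for some scheme form a convex set.

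If the theorem fails, this set is disjoint from the open set where all coordinates are below $1$. Separating the two gives nonnegative coefficients $\pi'_A,c'_e$, of total sum one, such that every scheme satisfies
$$\sum_A\pi'_A\Sigma_A/m^2+\sum_ec'_e\Delta_e/\gamma\ge1.$$
Choose strictly positive probability vectors $\pi,c$ with $\pi'\le2\pi$ and $c'\le2c$. To reach a contradiction, it suffices to construct a scheme with
$$\sum_A\pi_A\Sigma_A\le m^2/4,\qquad\sum_ec_e\Delta_e<\gamma/4.\tag{2}$$

**Step 2: The scheme.** Let $E_z$, $z\in U$, be independent standard exponential variables, and put $\omega_z=E_z\mathbf 1\{E_z\ge1/m\}$. Write $\varphi(H)=\mathbb Ee^{-\omega_zH}$ for $H\ge0$. Since $\omega_z\le E_z$ and $\mathbb P(\omega_z=0)=1-e^{-1/m}\ge1/(m+1)$,
$$\frac1{\varphi(H)}\le1+(H\wedge m).\tag{3}$$
Also,
$$\mathbb P(\omega_z=0)\le\frac1m,\qquad\mathbb E\frac{\mathbf 1\{\omega_z>0\}}{\omega_z}=\int_{1/m}^\infty\frac{e^{-u}}u\,du\le\log(em).\tag{4}$$

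Write $\omega_e=\omega_z$ when $e$ has label $z$, and let $t=m^2/4$. Given $\omega$, let $(X_s)_{0\le s\le t}$ be the continuous-time chain on subsets of $U$ that starts from $\pi$ and leaves $A$ along an incident edge $e$ at rate $\omega_ec_e/\pi_A$. For every $\omega$, this chain is reversible and stationary.

Let $r_z(A)=c_{\{A,A\setminus\{z\}\}}/\pi_A$ if $z\in A$, and $r_z(A)=0$ otherwise. Define the path functionals
$$H_z=\int_0^tr_z(X_s)\,ds,\qquad W_z=\frac{\mathbf 1\{z\in X_s\text{ for all }s\}}{\varphi(H_z)}.$$
Let $\theta$ be an independent uniform time in $[0,t]$, and let $W^A$ have the law of $W$ given $X_\theta=A$. It vanishes outside $A$, and it is bounded by $m+1$ by (3). By stationarity, $X_\theta$ has law $\pi$ and is independent of $\omega$.

**Step 3: Moments.** For $J\subseteq U$, let $\mathbb E^J$ refer to the same construction with $\omega_z$ set to zero for all $z\in J$. This chain is also stationary. Let $\Omega_J$ be the event that $J\subseteq X_s$ for all $s$.

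Given $\omega$, the density of a path is the product of its initial probability, its jump rates, and $\exp(-\int_0^t\text{exit rate}\,ds)$. A path in $\Omega_J$ crosses no edge with a label in $J$. Its density therefore equals $\exp(-\sum_{z\in J}\omega_zH_z)$ times its density under the modified rates.

Under the modified rates, $X_\theta\supseteq J$ implies $\Omega_J$. Integrating out $(\omega_z)_{z\in J}$ gives, for $A\supseteq J$ and every path functional $\Theta\ge0$,
$$\mathbb E[\mathbf 1_{\Omega_J}\Theta\mid X_\theta=A]=\mathbb E^J\Big[\Theta\prod_{z\in J}\varphi(H_z)\Bigm|X_\theta=A\Big].$$
The choice $\Theta=\prod_{z\in J}\varphi(H_z)^{-1}$ gives $\mathbb E\prod_{z\in J}W_z^A=1$. The cases $|J|=1,2$ are property 1.

The choice $J=\{z\}$ and $\Theta=\varphi(H_z)^{-2}$, together with (3), gives
$$\operatorname{Var}W_z^A\le\mathbb E^{\{z\}}[H_z\mid X_\theta=A].$$
By stationarity of the modified chains,
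$$\sum_A\pi_A\Sigma_A\le\sum_z\mathbb E^{\{z\}}H_z=t\sum_z\sum_A\pi_Ar_z(A)=t\sum_ec_e=t.$$
This is the first half of (2).

**Step 4: Stability.** Fix $\omega$. Let $-\mathcal L$ be the generator of the chain, so that $\mathcal L$ is positive semidefinite on $L^2(\pi)$. Set $v_\omega(A)=\mathbb E[v(W)\mid\omega,X_\theta=A]$ and $\psi=\mathcal Lv_\omega$, and let
$$\mathcal E:=\langle v_\omega,\psi\rangle_\pi=\sum_{e=\{A,B\}}\omega_ec_e\|v_\omega(A)-v_\omega(B)\|^2.$$
Since $W$ depends only on the path, and $\theta$ is independent of the path,
$$\mathcal E=\mathbb E\big[\langle v(W),\psi(X_\theta)\rangle\bigm|\omega\big]=\mathbb E\Big[\Big\langle v(W),\frac1t\int_0^t\psi(X_s)\,ds\Big\rangle\Bigm|\omega\Big].$$
Cauchy–Schwarz, the bound $\|v\|\le1$ and the spectral theorem now give
$$\mathcal E^2\le\frac1{t^2}\int_0^t\!\!\int_0^t\langle\psi,e^{-|s-s'|\mathcal L}\psi\rangle_\pi\,ds\,ds'\le\frac2t\int_0^\infty\langle\mathcal Lv_\omega,e^{-s\mathcal L}\mathcal Lv_\omega\rangle_\pi\,ds=\frac2t\,\mathcal E.$$
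Thus $\mathcal E\le2/t=8/m^2$ for every $\omega$.

Because $X_\theta$ is independent of $\omega$, we have $\mathbb Ev(W^A)=\mathbb E_\omega v_\omega(A)$. Split according to whether $\omega_e=0$, and apply (4) and Cauchy–Schwarz:
$$\sum_ec_e\Delta_e\le\mathbb E_\omega\sum_{e=\{A,B\}}c_e\|v_\omega(A)-v_\omega(B)\|\le\frac2m+\sqrt{\log(em)\cdot\frac8{m^2}}<\frac\gamma4.$$
This is the second half of (2). $\square$

### B.2 Conceptual algorithm and excess risk upper bound

**Proof of Lemma 3.3.** First fix $x$ and suppose that $\mathcal Z$ is finite. Let $U=[n]\times\mathcal Z$, and identify $Z$ with $A=\{(i,z_i):i\le n\}$. Normalizing a nonzero $w\in[0,\infty)^U$ gives a distribution $Q_w$ on $\mathcal Z$. Let $Q_0$ be any distribution on $\mathcal Z$. Apply Theorem 3.2 to $v/\bar L$, where
$$v(w)=\mathbb E_S\,\partial\widehat\Phi_S(x)$$
and $S$ consists of $n^2$ independent draws from $Q_w$. Set $V(x,Z)=\mathbb Ev(W^A)$.

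*Sensitivity.* A replacement is one deletion and one insertion, so the sensitivity is at most $\Delta$.

*Accuracy.* Fix $u\in\mathcal X$ and let $h=h_{Z,u}$. Let $W_i$ be the weight of $(i,z_i)$, and put $\overline W=\frac1n\sum_iW_i$. Since $\sum_ih(z_i)=0$,
$$\mathbb E_{Q_W}h=\frac1n\sum_i(W_i-1)h(z_i)+(1-\overline W)\,\mathbb E_{Q_W}h.$$
This also holds when $W=0$. By properties 1 and 2, each term on the right has expected norm at most $6\Psi m/n$. Drawing $S$ adds at most $6\Psi/n$. Lemma 2.2(b) therefore gives
$$\mathbb E|\widehat\Phi_S(u)-\widehat\Phi_Z(u)|\le18\Psi m/n,$$
and the same bound holds at $x$. Taking expectations in $\widehat\Phi_S(u)\ge\widehat\Phi_S(x)+\langle\partial\widehat\Phi_S(x),u-x\rangle$ proves the claim with $36$ in place of $37$.

*General $\mathcal Z$ and measurability.* For countable $\mathcal Z$, exhaust it by finite sets and pass to a diagonal subsequence. All the required inequalities survive pointwise limits.

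For general $\mathcal Z$, the pairs $(f(\cdot,\cdot,z),\nabla_yg(\cdot,\cdot,z))$ lie in the separable space of continuous functions on $\mathcal X\times\mathcal Y$. Choose a sequence of records whose pairs are dense among them. Round each $z$ to the first record in the sequence within uniform distance $\iota$, and round $x$ to a finite $\iota$-net. Both roundings are measurable, and neither increases the sensitivity. By (1) and Lipschitz continuity, the extra error is below $\Psi m/n$ for small $\iota$. $\square$

If Assumption 2.1 is known only for data sets of size $n$, one can take $|S|=n$ instead. This adds $O(\Psi/\sqrt n)$ to the error, which leaves Theorem 3.1 unchanged.

**Lemma B.1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. Let $H(x)=\widehat\Phi_Z(x)+\frac\lambda2\|x-c\|^2$. For large enough $T$, not depending on $Z$,*
$$\mathbb EH(\hat x)-\min H\lesssim\frac{\Psi m}n+\frac{\bar L^2d\log(1/\delta)\log(em)}{\lambda\varepsilon^2m^2}.$$

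*Proof.* **Privacy:** The $T$ Gaussian queries are jointly $\rho$-zCDP with $\rho=T\Delta^2/(2\sigma^2)=\varepsilon^2/(10\log(1/\delta))$. Hence they are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [6], and the first parameter is at most $\varepsilon$.

**Utility:** We follow [13]. Let $u$ minimize $H$, let $a_t=\mathbb E\|x_t-u\|^2$, and let $G^2=(\bar L+\lambda D_x)^2+d\sigma^2$. Expanding one step and using Lemma 3.3 gives
$$\mathbb EH(x_t)-H(u)\le\frac{37\Psi m}n+\frac{\lambda(t-1)}4a_t-\frac{\lambda(t+1)}4a_{t+1}+\frac{G^2}{\lambda(t+1)}.$$
Multiply by $t$, sum, and use convexity. The excess value of $\hat x$ is at most $37\Psi m/n+2G^2/(\lambda(T+1))$. Now take $T$ so large that $d\sigma^2\ge(\bar L+\lambda D_x)^2$. $\square$

**Proof of Theorem 3.4.** Any fixed point has excess risk at most $R$.

By Lemma 2.2(b), $\widehat\Phi_Z(x)$ has sensitivity at most $12\Psi/n$. Sampling with density proportional to $\exp(-\varepsilon n\widehat\Phi_Z/(24\Psi))$ is therefore $\varepsilon$-DP [16]. For convex $F$, a sample from the density proportional to $e^{-kF}$ has expected excess value at most $d/k$ [4]. This gives the term $\Psi d/\varepsilon n$.

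Finally, let $\alpha=\sqrt{R\Psi\zeta}$. By Lemma 2.2(a), we may assume $\alpha\le R\wedge\Psi$. Then $\alpha\ge\alpha^2/R=\Psi\zeta\ge\Psi/n$, so $m:=n\alpha/\Psi$ lies in $[1,n]$. With $\lambda=\alpha/D_x^2$, Lemma B.1 bounds the excess risk by a constant times
$$\lambda D_x^2+\frac{\Psi m}n+\frac{\bar L^2\zeta^2n^2}{\lambda m^2}=3\alpha.\qquad\square$$

### B.3 Excess risk lower bound

**Scaling.** It suffices to treat $\mu_g=\beta_{g,xy}=L_{g,y}=L_{f,y}=1$ with diameter bound $D=R/\Psi\le1$. For the general case, evaluate the losses at $(\beta_{g,xy}x/L_{g,y},\ \mu_gy/L_{g,y})$, multiply $g$ by $L_{g,y}^2/\mu_g$, and multiply $f$ by $\Psi$. This multiplies excess risks by $\Psi$.

**The instance.** Fix positive integers $k,\ell$ with $k\ell\le d$. Let $\tau=D/(8\sqrt k)$, and fix $0<K\le1/(8\tau)$ and $0<a\le1$. Take
$$\mathcal X=\{(x_1,\dots,x_k)\in(\mathbb R^\ell)^k:\|x_j\|\le\tau\text{ for all }j\},$$
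padded with zeros to lie in $\mathbb R^d$. A record is either null or a pair $(j,s)$ with $j\in[k]$ and $s\in\{\pm\ell^{-1/2}\}^\ell$. For $y=(u,w)\in(\mathbb R^\ell)^k\times\mathbb R$, define
$$f=-w,\qquad g=\tfrac12\|u-x\|^2+\tfrac12w^2+\tfrac K2\|u_j-aws\|^2.$$
The last term is absent for a null record.

For a distribution $Q$, let $p_j$ be the probability of block $j$, let $b_j=\mathbb E_Q[s\,\mathbf 1\{\text{block }j\}]$, and let $q=\sum_jp_j$. Note that $\|b_j\|\le p_j$. The lower-level solution satisfies
$$(1+Kp_j)u_j=x_j+Kaw\,b_j,\qquad(1+Ka^2q)w=Ka\sum_j\langle b_j,u_j\rangle.\tag{5}$$

Put $B=\max_j\|u_j\|$. The second equation gives $a|w|\le B$. The first, at a maximizing $j$, then gives $B\le\tau$. Comparing the lower-level objective with its value at $y=0$ gives $|w|\le\|x\|\le D/8$. So we may take
$$\mathcal Y=\{(u,w):\max_j\|u_j\|\le\tau,\ |w|\le(\tau/a)\wedge(D/8)\}.$$
On this set, $\|\nabla_yg\|\le D/4+D/8+4K\tau\le1$.

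Solving (5) yields
$$\Phi_Q(x)=-\frac{Ka}{\Lambda}\sum_j\frac{\langle b_j,x_j\rangle}{1+Kp_j},\qquad\Lambda=1+Ka^2q-\sum_j\frac{K^2a^2\|b_j\|^2}{1+Kp_j}\in[1,\,1+Ka^2q].$$
Thus $\Phi_Q$ is linear for every $Q$, and Assumption 2.1 holds.

Suppose now that $p_j=q/k>0$ for all $j$, that $Kq/k\le1$, and that $Ka^2q\le1$. Writing $\bar s_j=b_j/p_j$, we obtain
$$\Phi_Q(x)-\min\Phi_Q\ge\frac{Ka\tau q}4\cdot\frac1k\sum_j\big(\|\bar s_j\|-\langle\bar s_j,x_j/\tau\rangle\big).\tag{6}$$

We use a standard form of the fingerprinting lemma [7, 8], and include its proof.

**Lemma B.2.** *Let $\theta$ be uniform on $[-\ell^{-1/2},\ell^{-1/2}]^\ell$. Given $\theta$, let $s_1,\dots,s_N\in\{\pm\ell^{-1/2}\}^\ell$ be independent, with independent coordinates and mean $\theta$. Then $\mathbb E\|\theta\|\ge1/2$, and every $(\varepsilon,\delta)$-DP mechanism $M$ with values in the unit ball satisfies*
$$\Gamma:=\sum_i\mathbb E\langle M,s_i-\theta\rangle=2\,\mathbb E\langle M,\theta\rangle\le N\big(1.2\,\varepsilon/\sqrt\ell+4\delta\big).$$

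*Proof.* The first claim follows from $\|\theta\|\ge\|\theta\|_1/\sqrt\ell$. For a coordinate $c$, differentiating the likelihood gives
$$\mathbb E\Big[M_c\sum_i(s_{ic}-\theta_c)\Bigm|\theta\Big]=(1/\ell-\theta_c^2)\,\partial_{\theta_c}\mathbb E[M_c\mid\theta].$$
Integration by parts proves the identity.

Let $Y=\langle M,s_i-\theta\rangle$. Define $Y'$ in the same way, but run $M$ with $s_i$ resampled. Then $|Y|,|Y'|\le2$, $\mathbb EY'=0$ and $\mathbb EY'^2\le1/\ell$. Hence $\mathbb EY'_+=\mathbb EY'_-\le1/(2\sqrt\ell)$. Integrating the DP inequality over tail events gives
$$\mathbb EY_+\le e^\varepsilon\,\mathbb EY'_++2\delta,\qquad\mathbb EY_-\ge e^{-\varepsilon}\,\mathbb EY'_--2\delta.$$
So $\mathbb EY\le\sinh(\varepsilon)/\sqrt\ell+4\delta$, and $\sinh\varepsilon\le1.2\,\varepsilon$. $\square$

**Proof of Theorem 3.5.** Let $r=\sqrt d/(\varepsilon n)$ and choose
$$k=d\wedge\lceil D/r\rceil\le n,\qquad\ell=\lfloor d/k\rfloor,\qquad N=\max\Big\{1,\Big\lfloor\frac{\sqrt\ell}{20\varepsilon}\wedge\frac nk\Big\rfloor\Big\}.$$
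Give each block $N$ records, drawn as in Lemma B.2 and independently across blocks. Let all other records be null. Then $q=kN/n\gtrsim1\wedge r\sqrt k$. Take $a=1$ and $K=\frac1{8\tau}\wedge\frac1q$, so that (6) applies.

Condition on all blocks except $j$. The vector $M=\hat x_j/\tau$ is then a DP function of block $j$. There are two cases.

- If $N\le\sqrt\ell/(20\varepsilon)$, then $\Gamma\le0.16$. Hence $\mathbb E\langle M,\bar s_j\rangle=\Gamma/N+\Gamma/2\le1/4$, while $\mathbb E\|\bar s_j\|\ge1/2$ by Jensen's inequality.
- Otherwise $N=1$ and $\|\bar s_j\|=1$. The laws of $M(s)$ and $M(-s)$ are within total variation distance $1-e^{-\varepsilon}+\delta<3/4$. Since $s$ is symmetric, $\mathbb E\langle M,\bar s_j\rangle\le3/4$.

In both cases, each summand in (6) has mean at least $1/4$. The expected excess risk is therefore at least
$$\frac{K\tau q}{16}=\frac1{16}\Big(\frac q8\wedge\tau\Big)\gtrsim r\sqrt k\wedge\frac D{\sqrt k}\gtrsim D\wedge\sqrt{Dr}\wedge r\sqrt d.$$
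Undoing the scaling completes the proof. $\square$

## C Proofs for Section 4

### C.1 Upper bound

**Lemma C.1 (The mean generalizes).** *Let $Z\sim P^n$, and let $\hat x$ be the output of an algorithm that first shuffles $Z$ uniformly. Put $\bar x=\mathbb E\hat x$ and $\nu^2=\mathbb E\|\hat x-\bar x\|^2$. For every integer $1\le s\le n$,*
$$\Phi(\bar x)\le\mathbb E\widehat\Phi_Z(\hat x)+12\Psi/\sqrt s+\bar L\nu\sqrt{2s/n}.$$

*Proof.* Cut $N=\lfloor n/s\rfloor\ge n/(2s)$ disjoint blocks $S_1,\dots,S_N$ of size $s$ from the unshuffled $Z$. Given $\hat x$ and the multiset of records, each block is a uniform sample without replacement. The vectors $h_{Z,\hat x}(z_i)$ sum to zero, so two distinct draws have nonpositive expected inner product. Lemma 2.2(b) gives
$$\mathbb E\widehat\Phi_{S_b}(\hat x)\le\mathbb E\widehat\Phi_Z(\hat x)+6\Psi/\sqrt s.$$
The same lemma with $h_{P,\bar x}$ gives $\mathbb E\widehat\Phi_{S_b}(\bar x)\ge\Phi(\bar x)-6\Psi/\sqrt s$.

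The vectors $\partial\widehat\Phi_{S_b}(\bar x)$ are i.i.d. with norm at most $\bar L$. Let $\bar g$ be their average. By convexity, and since $\mathbb E(\hat x-\bar x)=0$,
$$\frac1N\sum_b\mathbb E\big[\widehat\Phi_{S_b}(\hat x)-\widehat\Phi_{S_b}(\bar x)\big]\ge\mathbb E\langle\bar g-\mathbb E\bar g,\hat x-\bar x\rangle\ge-\bar L\nu/\sqrt N.$$
Combining the three inequalities proves the lemma. $\square$

**Proof of Theorem 4.1.** Let $\alpha=\sqrt{R\Psi(\zeta+n^{-1/2})}$. By Lemma 2.2(a), we may assume $\alpha\le(R/6)\wedge\Psi$. Let $k\ge1$ be the largest integer with $32^k\le R^2/\alpha^2$. For $1\le i\le k$, put
$$n_i=\lfloor n/2^i\rfloor,\qquad\lambda_i=\frac{32^i\alpha}{D_x^2},\qquad m_i=\frac{n\alpha}{4^i\Psi},\qquad s_i=\Big\lceil\frac{4^i\Psi^2}{\alpha^2}\Big\rceil.$$
Since $n\ge n\alpha^2/\Psi^2\ge R^2/\alpha^2\ge32^k$, we have $1\le m_i\le n$ and $s_i\le2n/8^i\le n/2^{i+1}\le n_i$.

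Split off disjoint samples $Z_i$ of size $n_i$, and choose any $x_0\in\mathcal X$. In phase $i$, shuffle $Z_i$ and run Algorithm 1 on it with center $x_{i-1}$ and parameters $m_i,\lambda_i$. Call the output $x_i$. Return $x_k$.

**Privacy:** Each record enters at most one phase, and each phase is $(\varepsilon,\delta)$-DP.

**Utility:** Condition on the earlier phases, and let $\bar x_i$ and $\nu_i^2$ be the mean and total variance of $x_i$. The parameter choices, together with $R\Psi\zeta\le\alpha^2$ and $R^2\Psi^2/n\le\alpha^4$, give
$$\frac{\Psi m_i}{n_i}+\frac{\bar L^2\zeta^2n^2}{\lambda_im_i^2}+\frac\Psi{\sqrt{s_i}}+\frac{\bar L^2s_i}{\lambda_in_i}\lesssim2^{-i}\alpha.$$
For any $u$ determined by the earlier phases, Lemma 2.2(b) gives $\mathbb E\widehat\Phi_{Z_i}(u)\le\Phi(u)+6\Psi/\sqrt{s_i}$. Also,
$$\bar L\nu_i\sqrt{2s_i/n_i}\le\frac{\lambda_i\nu_i^2}4+\frac{2\bar L^2s_i}{\lambda_in_i}.$$
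Lemmas B.1 and C.1 therefore yield, for an absolute constant $C$,
$$\Phi(\bar x_i)+\frac{\lambda_i}4\nu_i^2+\frac{\lambda_i}2\|\bar x_i-x_{i-1}\|^2\le\Phi(u)+\frac{\lambda_i}2\|u-x_{i-1}\|^2+C2^{-i}\alpha.$$

We use this inequality three times.

- Taking $u=\bar x_i$ gives $\lambda_i\nu_i^2\le4C2^{-i}\alpha$.
- For $i=1$, taking $u$ to be a minimizer of $\Phi$ gives $\Phi(\bar x_1)-\min\Phi\lesssim\alpha$.
- For $i\ge2$, taking $u=\bar x_{i-1}$ gives
$$\mathbb E[\Phi(\bar x_i)-\Phi(\bar x_{i-1})]\le16\lambda_{i-1}\mathbb E\nu_{i-1}^2+C2^{-i}\alpha\lesssim2^{-i}\alpha.$$

Finally,
$$\mathbb E[\Phi(x_k)-\Phi(\bar x_k)]\le\bar L\,\mathbb E\nu_k\lesssim\bar L\sqrt{\alpha/\lambda_k}=R\,32^{-k/2}\lesssim\alpha.$$
Summing these bounds proves the theorem. $\square$

### C.2 Lower bound

**Proof of Theorem 4.2.** We use the instance and scaling of Appendix B.3.

*Privacy term.* Keep $k$ and $\ell$ from the proof of Theorem 3.5. Take $q=1\wedge\frac{k\sqrt\ell}{20\varepsilon n}$, $a=1$ and $K=\frac1{8\tau}\wedge\frac1q$. Draw independent $\theta_1,\dots,\theta_k$ as in Lemma B.2. Under $P$, a record is null with probability $1-q$. Otherwise $j$ is uniform, and $s$ has independent coordinates with mean $\theta_j$.

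Condition on the block labels of the sample and on the records outside block $j$, and apply Lemma B.2. Block $j$ has expected size $nq/k$, so $\mathbb E\langle\hat x_j/\tau,\theta_j\rangle\le0.08$. Each summand in (6) again has mean at least $1/4$. Since $q\gtrsim1\wedge r\sqrt k$, the earlier calculation gives the same bound.

*Statistical term.* Take $k=d\wedge n$, $\ell=q=1$, $K=(\sqrt k/D)\wedge k\ge1$ and $a=K^{-1/2}$, so that (6) applies. Let $\bar s_j=\sigma_jb$, where $b=\frac14\sqrt{k/n}$ and the signs $\sigma_j$ are independent and uniform.

Flipping one sign changes $P^n$ by KL divergence
$$\frac nk\,b\log\frac{1+b}{1-b}\le\frac{3nb^2}k=\frac3{16}.$$
By Pinsker's inequality, $\mathbb E[\sigma_j\hat x_j/\tau]\le1/2$. Thus (6) gives expected excess risk at least
$$\frac{\sqrt K\,\tau b}8=\frac{D\sqrt K}{256\sqrt n}=\frac{(\sqrt D\,k^{1/4})\wedge(D\sqrt k)}{256\sqrt n}.$$
Multiplying by $\Psi$ completes the proof. $\square$

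## D Limitations

The reweighting in Theorem 3.2 comes from a separation argument over all data sets, so our upper bounds determine sample complexity but carry no running-time guarantee. Like [14], we require every empirical objective to be convex, and not only the population objective. The lower bounds are worst-case over domains of a given diameter, and their condition numbers may grow with $d$ and $n$.
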